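# A short proof of the Total Least Squares conditions for the correction of an infeasible system of linear inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $Ax\le b$ be an infeasible system, to be made feasible by a perturbation of $[A,b]$ of least Frobenius norm. Amaral and Barahona related the local minimizers of this problem to the Total Least Squares (TLS). Every local minimizer is a TLS solution for its active constraints, of which there are at least $n+1$ if there are $n$ variables. Conversely, a unique TLS solution of a subsystem gives a local minimizer if its multipliers are positive and it satisfies the other constraints. We give a short proof that uses no derivatives and does not need the uniqueness. We also show that the converse can fail if zero multipliers are admitted, and we give a necessary and sufficient condition that covers this degenerate case.

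## 1 Introduction

Linear models are often built from uncertain data, and their constraints may then contradict each other. One remedy is to move the coefficients as little as possible until a solution appears. For equations and the Frobenius norm, this is the Total Least Squares (TLS) problem. For inequalities one must also decide which constraints to move, and the resulting problem is not convex.

Amaral and Barahona [AmBa05] connected the two problems. For an infeasible system in $n$ variables, their main result has three parts.

- **Necessity** (their Theorem 5.3). A local minimizer is a TLS solution for its active constraints. If this solution is unique, the correction, its cost and the multipliers are given by the smallest singular value of the active rows and its singular vectors.
- **Sufficiency** (their Theorem 5.6). A TLS solution of a subsystem gives a local minimizer if its multipliers are positive, it satisfies the other constraints, and the smallest singular value is simple.
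- **Size of the active set** (their Theorem 5.7). At least $n+1$ constraints are active at a local minimizer.

The second part needs a comment. It is printed with nonnegative multipliers, but its proof and the remark that follows it refer to the non degenerate active constraints, whose multipliers are positive. With zero multipliers admitted the statement is false, as an example below shows. We prove it in the non degenerate form, without the simplicity assumption, and then determine exactly when the conclusion holds in the remaining cases.

The original proof starts from the Karush-Kuhn-Tucker (KKT) conditions. For sufficiency it builds a basis for the null space of a Jacobian, computes the reduced Hessian, and finds the signs of its eigenvalues through two applications of Sylvester's law of inertia. The bound $n+1$ takes a separate limiting argument.

Our proof rests on a comparison. Near a given point, the norm of the vector of violations is at most the norm of the residual of the active rows, and at least that of the strictly violated rows. The upper bound and the parallelogram law give necessity, together with the bound $n+1$. The lower bound gives sufficiency in one line.

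Section 2 reviews earlier work, section 3 fixes the notation, and section 4 derives what we need about the TLS. The proof occupies subsections 5.1 to 5.3. Degenerate constraints are examined in subsection 5.4, and section 6 concludes.

## 2 Earlier work on the correction problem

Vatolin [Vato86] stated necessary conditions and sufficient conditions for local minimizers in terms of the least eigenvalue associated with a submatrix. According to [AmBa05], he gave no proofs. Amaral, Trosset and Barahona [AmTB00] treated the problem by nonlinear programming and combined a gradient method with a TLS step. The KKT analysis of Amaral and Barahona appears in [AmBa02] and [AmBa05]. The latter is the work closest to ours, and we know of no simpler earlier proof of its result.

Later, Ketabchi and Moosaei [KeMo12] applied feasible directions to a fractional formulation of the problem. Moosaei and Hladík [MoHl21] reduced it to a one-parameter family of trust region subproblems, and studied optimality conditions, bounds and attainment. Our account of [AmBa02], [KeMo12] and [MoHl21] relies on their abstracts, and that of [Vato86] and [AmTB00] on [AmBa05].

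The ingredients used here are known. The fractional objective of subsection 5.1 is obtained in [AmBa05] from the KKT conditions. We obtain it by eliminating the correction for a fixed solution, a standard device known as variable projection (see [LeAr16] for its use in the TLS). The description of the TLS by a Rayleigh quotient is in Golub and Van Loan [GoLo80], and it is classical that local minimizers of a Rayleigh quotient are global. The fact that inactive constraints can be ignored locally is already used in the necessity proof of [AmBa05]. Finally, the criterion in subsection 5.4 follows the known principle that second order conditions characterize the local minimizers of piecewise quadratic functions [CCHP20]. Our contribution is the short route through these ideas and the treatment of the degenerate case. No result of these papers is assumed.

## 3 Formulation of the problem

Throughout, $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, and the system $Ax\le b$ has no solution. The problem is to minimize $\|[H,p]\|_F^2$ over all $(H,p,x)$ with $(A+H)x\le b-p$. Put

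$$C=[A,-b],\qquad E=[H,p],\qquad y=\begin{bmatrix}x\\1\end{bmatrix},\qquad Y=\{y\in\mathbb R^{n+1}:y_{n+1}=1\}.$$

The problem becomes

$$\begin{array}{ll}\min & \|E\|_F^2\\ \text{s.t.} & (C+E)y\le\mathbf 0,\quad y\in Y.\end{array}\tag{1}$$

Local minimality refers to the pair $(E,y)$, and we do not assume that a global minimum exists. A constraint is *active* at $(E,y)$ if it holds with equality in (1).

We write $c_i$ for the $i$-th row of $C$, $\|\cdot\|$ for the Euclidean norm, and $w^+$ for the vector with components $\max(w_i,0)$. Vector inequalities, strict or not, are componentwise.

## 4 The Total Least Squares problem

Let $M$ be a matrix with $n+1$ columns. Its singular values $\sigma_1(M)\ge\dots\ge\sigma_{n+1}(M)$ are the square roots of the eigenvalues of $M^TM$. By the spectral theorem,

$$\sigma(M):=\sigma_{n+1}(M)=\min_{z\ne\mathbf 0}\frac{\|Mz\|}{\|z\|},$$

and the minimum is attained exactly at the eigenvectors of $M^TM$ for $\sigma(M)^2$.

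The TLS problem for $M$ is to minimize $\|F\|_F$ subject to $(M+F)y=\mathbf 0$ and $y\in Y$. A feasible pair satisfies $\|F\|_F\|y\|\ge\|Fy\|=\|My\|$, with equality for the feasible choice $F=-Myy^T/\|y\|^2$. So the least cost for a given $y$ is $\|My\|/\|y\|$. Its infimum over $Y$ is $\sigma(M)$, since the multiples of vectors of $Y$ are dense in $\mathbb R^{n+1}$. Therefore

$$y\in Y\text{ is a TLS solution for }M\iff\|My\|=\sigma(M)\|y\|.\tag{2}$$

We call $-Myy^T/\|y\|^2$ the *TLS correction* associated with such a $y$. The TLS solutions form the intersection of an eigenspace with $Y$. Hence, if there is one, it is unique exactly when $\sigma_n(M)>\sigma_{n+1}(M)$.

To pass to singular vectors, let $y$ be a TLS solution and suppose $\sigma=\sigma(M)>0$. Then $v=\pm y/\|y\|$ and $u=Mv/\sigma$ are right and left singular vectors for $\sigma$. The last component $\nu$ of $v$ is nonzero, and substitution gives

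$$y=\frac v\nu,\qquad-\frac{Myy^T}{\|y\|^2}=-\sigma uv^T,\qquad\frac{My}{\|y\|^2}=\sigma\nu u.\tag{3}$$

If the TLS solution is unique, these are the only unit singular vectors for $\sigma$.

## 5 The problem with inequalities

### 5.1 Elimination of the correction

For $y\neq\mathbf 0$ define

$$\lambda(y)=\frac{(Cy)^+}{\|y\|^2},\qquad E(y)=-\lambda(y)y^T,\qquad\varphi(y)=\|E(y)\|_F=\frac{\|(Cy)^+\|}{\|y\|}.$$

**Theorem 5.1.** *The pair $(E^*,y^*)$ is a local minimizer of (1) if and only if $E^*=E(y^*)$ and $y^*$ is a local minimizer of $\varphi$ on $Y$.*

Proof - Fix $y\in Y$. Constraint $i$ confines row $i$ of $E$ to the half-space $\{e:ey\le-c_iy\}$. The point of this half-space nearest to the origin is $-(c_iy)^+y^T/\|y\|^2$, which is row $i$ of $E(y)$. So $E(y)$ is the unique minimizer for this $y$ and, by convexity, the only local one.

A local minimizer of (1) therefore has $E^*=E(y^*)$. Since the feasible pair $(E(y),y)$ depends continuously on $y$, it also has $\varphi(y)\ge\varphi(y^*)$ for $y\in Y$ near $y^*$. Conversely, these two conditions give $\|E\|_F\ge\varphi(y)\ge\varphi(y^*)=\|E^*\|_F$ for every feasible pair with $y$ near $y^*$. $\diamondsuit$

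Since $\varphi(ty)=\varphi(y)$ for $t>0$, a local minimizer of $\varphi$ on $Y$ also minimizes $\varphi$ on a full neighborhood in $\mathbb R^{n+1}$. Since $(C+E(y))y=Cy-(Cy)^+$, the constraints active at $(E(y),y)$ are those with $c_iy\ge0$. Those with $c_iy=0$ are called *degenerate*.

### 5.2 Necessary conditions in terms of the TLS

**Theorem 5.2.** *Let $(E^*,y^*)$ be a local minimizer of (1), and let $C_a$ consist of the active rows of $C$. Then $y^*$ is a TLS solution for $C_a$ and satisfies the other original constraints strictly. The matrix $E^*$ is the associated TLS correction on the active rows and is zero elsewhere. Moreover,*

$$\|E^*\|_F=\sigma(C_a)>0.$$

*In particular $C_a$ has rank $n+1$, so at least $n+1$ constraints are active.*

Proof - By Theorem 5.1, $E^*=E(y^*)$. This matrix equals $-C_ay^*y^{*T}/\|y^*\|^2$ on the active rows. On the other rows it is zero, and $c_iy^*<0$. Let $s=\varphi(y^*)=\|E^*\|_F$, which is positive because $Ax\le b$ is infeasible.

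For $z$ near $y^*$ the inactive components of $Cz$ remain negative, so

$$\|C_az\|\ \ge\ \|(Cz)^+\|\ \ge\ s\|z\|,\tag{4}$$

with equality throughout at $y^*$. Thus the quadratic form $q(z)=\|C_az\|^2-s^2\|z\|^2$ vanishes at $y^*$ and is nonnegative near it. By the parallelogram law,

$$2q(d)=q(y^*+d)+q(y^*-d)\ge0$$

for all small $d$. By homogeneity, $q\ge0$ everywhere. Together with $q(y^*)=0$, this says that $s=\sigma(C_a)$ and that $y^*$ satisfies (2) for $C_a$. $\diamondsuit$

This proves Theorems 5.3 and 5.7 of [AmBa05]. The explicit formulas stated there are (3) with $M=C_a$. Writing $\lambda^*=\lambda(y^*)$, and using the subscript $a$ for the active rows, they read

$$\nu\ne0,\qquad y^*=v/\nu,\qquad E_a^*=-\sigma uv^T,\qquad\lambda_a^*=\sigma\nu u,\qquad\|E^*\|_F^2=\|\lambda^*\|^2\|y^*\|^2=\sigma^2.$$

Although the proof did not use multipliers, $\lambda^*$ is indeed the Lagrange multiplier for $\frac12\|E\|_F^2+\lambda^T(C+E)y$. Stationarity in $E$ means $E^*=-\lambda y^{*T}$, whose only solution is $\lambda^*$. This vector is nonnegative and vanishes on the inactive rows. Finally, $C^T\lambda^*=C_a^TC_ay^*/\|y^*\|^2=\|\lambda^*\|^2y^*$, so $\lambda^{*T}(C+E^*)=\mathbf 0$, which gives stationarity in $x$.

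### 5.3 Sufficient conditions in terms of the TLS

**Theorem 5.3.** *Split the rows of $C$ into two matrices $C_1$ and $C_2$. Let $y^*$ be a TLS solution for $C_1$ with*

$$C_1y^*>\mathbf 0,\qquad C_2y^*\le\mathbf 0.$$

*Let $E^*$ be the associated TLS correction on the rows of $C_1$, and zero elsewhere. Then $(E^*,y^*)$ is a local minimizer of (1). It is strict if $\sigma_n(C_1)>\sigma_{n+1}(C_1)$.*

Proof - The hypotheses give $E^*=E(y^*)$, so the pair is feasible, and $\|E^*\|_F=\sigma(C_1)$ by (2). If $(E,y)$ is feasible and $y$ is so near $y^*$ that $C_1y>\mathbf 0$, then

$$\|E\|_F\ \ge\ \frac{\|(Cy)^+\|}{\|y\|}\ \ge\ \frac{\|C_1y\|}{\|y\|}\ \ge\ \sigma(C_1)=\|E^*\|_F.\tag{5}$$

If $\sigma_n(C_1)>\sigma_{n+1}(C_1)$, equality in the last inequality forces $y=y^*$, and equality in the first then forces $E=E(y^*)$. $\diamondsuit$

By (3), the condition $C_1y^*>\mathbf 0$ says that the multiplier vector $\sigma\nu u$ is positive. So this is Theorem 5.6 of [AmBa05], with $C_1$ the matrix of non degenerate active constraints, and the proof of their result is complete. Degenerate constraints may be present, as rows of $C_2$.

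In particular, suppose that $y^*\in Y$ and that no component of $Cy^*$ is zero. Then $(E(y^*),y^*)$ is a local minimizer if and only if $y^*$ is a TLS solution for the active constraints.

### 5.4 Degenerate constraints

The condition $C_1y^*>\mathbf 0$ cannot be relaxed to $C_1y^*\ge\mathbf 0$. For $\varepsilon=\pm1$, consider the infeasible system in one variable

$$x\le-2,\qquad-x\le-2,\qquad3x\le0,\qquad3\varepsilon x\le0,\qquad-3x\le3.$$

At $x^*=0$ the last constraint holds strictly and the first four are active, with

$$C_a=\begin{bmatrix}1&2\\-1&2\\3&0\\3\varepsilon&0\end{bmatrix},\qquad C_a^TC_a=\begin{bmatrix}20&0\\0&8\end{bmatrix}.$$

The smallest singular value is simple, $y^*=(0,1)^T$ is the TLS solution, and $\lambda_a^*=(2,2,0,0)^T\ge\mathbf 0$. All the printed hypotheses of Theorem 5.6 of [AmBa05] hold for both signs, and $\varphi(y^*)^2=8$. However,

$$\begin{aligned}\varphi(y)^2&=\frac{8+11x^2}{1+x^2}\ge8&&\text{for }\varepsilon=-1,\ |x|\le1,\\ \varphi(y)^2&=\frac{8+2x^2}{1+x^2}<8&&\text{for }\varepsilon=1,\ -1\le x<0.\end{aligned}$$

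So $x^*$ gives a local minimizer for one sign only. Both problems have a global minimum, since the two limits of $\varphi(y)^2$ at infinity are $10$ and $19$. The active constraints define the same equations in both cases, so their TLS problem cannot decide local minimality. The directions of the degenerate inequalities matter, and the next theorem says how.

**Theorem 5.4.** *Let $y^*\in Y$ and $s=\varphi(y^*)$. Let $C_+$ and $C_0$ consist of the rows with $c_iy^*>0$ and $c_iy^*=0$ respectively. Then $(E(y^*),y^*)$ is a local minimizer of (1) if and only if*

$$\|C_+z\|^2+\|(C_0z)^+\|^2\ \ge\ s^2\|z\|^2\qquad\text{for all }z\in\mathbb R^{n+1}.\tag{6}$$

Proof - Let $g(z)$ be the left side of (6) minus the right side. Near $y^*$ we have $g(z)=\|(Cz)^+\|^2-s^2\|z\|^2$. By Theorem 5.1, local minimality is thus equivalent to $g\ge0$ near $y^*$, and (6) is sufficient.

Conversely, suppose that $g\ge0$ near $y^*$. Since $g(y^*)=0$ and $C_0y^*=\mathbf 0$, for all $z$ and all $t>0$ we have

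$$g(y^*+tz)=2t\,w^Tz+t^2g(z),\qquad w=C_+^TC_+y^*-s^2y^*.$$

Dividing by $t$ and letting $t\to0$ gives $w^Tz\ge0$ for all $z$, so $w=\mathbf 0$. The same identity, for small $t$, now gives $g(z)\ge0$. $\diamondsuit$

## 6 Conclusion and further work

Once the correction is eliminated, the TLS conditions of Amaral and Barahona follow from the comparisons (4) and (5). Necessity and the bound $n+1$ hold at every local minimizer. Sufficiency holds when the TLS problem is posed on the strictly violated constraints, whatever the multiplicity of the smallest singular value.

With degenerate constraints the two conditions differ, and the exact condition (6) lies between them, because its left side lies between $\|C_+z\|^2$ and $\|C_az\|^2$. We have not studied the cost of checking (6) when there are many degenerate rows. This question would matter to any method that searches over active sets.

## References

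[AmBa02] P. Amaral, P. Barahona, On optimal correction of inconsistent linear constraints, Principles and Practice of Constraint Programming (CP 2002), Lecture Notes in Computer Science, Vol. 2470, Springer, 2002.

[AmBa05] P. Amaral, P. Barahona, Connections between the total least squares and the correction of an infeasible system of linear inequalities, Linear Algebra Appl., Vol. 395, pp. 191-205, 2005. Statements and theorem numbers refer to the version dated July 18, 2005.

[AmTB00] P. Amaral, M. W. Trosset, P. Barahona, Correcting an inconsistent system of linear inequalities by nonlinear programming, Technical Report 00-27, Department of Computational & Applied Mathematics, Rice University, 2000.

[CCHP20] Y. Cui, T.-H. Chang, M. Hong, J.-S. Pang, A study of piecewise linear-quadratic programs, J. Optim. Theory Appl., Vol. 186, pp. 523-553, 2020.

[GoLo80] G. H. Golub, C. F. Van Loan, An analysis of the total least squares problem, SIAM J. Numer. Anal., Vol. 17, pp. 883-893, 1980.

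[KeMo12] S. Ketabchi, H. Moosaei, Optimal error correction and methods of feasible directions, J. Optim. Theory Appl., Vol. 154, pp. 209-216, 2012.

[LeAr16] T. van Leeuwen, A. Aravkin, Non-smooth variable projection, arXiv:1601.05011, 2016.

[MoHl21] H. Moosaei, M. Hladík, On the optimal correction of infeasible systems of linear inequalities, J. Optim. Theory Appl., Vol. 190, pp. 32-55, 2021.

[Vato86] A. A. Vatolin, Parametric approximation of inconsistent systems of linear equations and inequalities, Seminarber., Humboldt-Univ. Berlin, Sekt. Math., Vol. 81, pp. 145-154, 1986.
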